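\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{Inference for Cluster Randomized Experiments\\
when Units Choose Their Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies cluster randomized experiments in which units choose a cluster after treatment has been assigned, so that cluster sizes and compositions respond to the assignment. The parameter is the effect on the average individual of treating all $G$ clusters rather than none. We use no parametric choice model and no knowledge of which clusters compete. We assume that outcomes lie in $[0,1]$, that there are no congestion or peer effects, that the clusters' shares of each top rank satisfy a second moment bound, and that $n\to\infty$ units are sampled with $n=O(G)$. Under open enrollment, no estimator is uniformly consistent. If the experimenter can restrict menus but sees only choices and outcomes, the minimax mean squared error is $n^{-\omega+o(1)}$, where $\omega=\frac2\pi\arcsin\frac13\approx0.216$. If the experimenter sees each unit's ranking of the existing clusters and controls her placement, the minimax mean squared error over all designs and estimators is $(1+o(1))(\log n)^2/n$. A fair coin for each cluster, an admission lottery and an estimator with alternating signs come arbitrarily close to this constant. For non-degenerate outcomes, the associated $t$-interval is asymptotically exact. A limiting treated fraction other than one half loses a power of $n$.
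\end{abstract}

\section{Introduction}

In a cluster randomized experiment, treatment is given to whole clinics, schools or stores, and outcomes are measured on the people who use them. \cite{bcst} study such experiments when cluster sizes are non-ignorable, meaning that treatment effects may vary with size. They show how to conduct inference on the size-weighted effect, which is the effect on the average individual. Like the design-based literature \citep[e.g.,][]{suding}, they take the membership of each cluster to be fixed before assignment. We ask what can be learned about the same effect when individuals choose their clusters afterwards.

Their empirical application shows why the question arises. The clusters are clinics, and the treatment is a higher fee for early prenatal visits. The size of a clinic is its number of patients, and during the intervention this number is counted after assignment. We do not know whether patients switched clinics in that study. But one natural reason for size to be non-ignorable is that patients go where they expect to be served well, and such patients may also respond to a treatment that changes the clinics. Two difficulties follow. The first is that treated and control clinics attract different patients. The second remains even if patients are randomized between the two arms: under a full rollout a patient chooses among $G$ treated clinics, and in the experiment about half of these options do not exist. We cannot tell whether her favorite among the treated clinics is the one she would have chosen.

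To model this, we let each unit have a strict ranking of the $2G$ pairs formed by a cluster and a treatment status. She has a potential outcome in $[0,1]$ for each pair, which may be related to her ranking in any way. Neither depends on where other units go. The only further restriction is a second moment bound on cluster sizes, similar to that of \cite{bcst} but imposed at each of the top ranks. The experimenter fixes the status of every cluster and then samples $n$ units, where $n\to\infty$ and $n=O(G)$.

In this framework, what can be learned depends on how the sampled units are admitted. Under open enrollment, the worst-case mean squared error is at least $1/4$. If the experimenter can restrict the menu of each unit, but does not observe rankings, the minimax risk is $n^{-\omega+o(1)}$ with $\omega\approx0.216$. Our main result concerns designs in which each unit truthfully ranks the clusters as they exist in the experiment and is then placed in one of them. The minimax risk over all such designs and all estimators is
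\[
(1+o(1))\,\frac{(\log n)^2}{n}~.
\]
Thus the missing half of the options costs only a logarithmic factor, even though no unit is asked about an option that does not exist.

The procedure that approaches this bound is simple. Clusters are treated by fair coin flips. Each sampled unit is sent to a random arm, and a lottery usually gives her one of roughly her top $\frac12\log n$ choices in that arm. Outcomes at first, second and later choices are then added with alternating signs. We show that the ordinary $t$-interval for this estimator is asymptotically exact when outcomes are non-degenerate. Balance is essential: if the smaller arm has limiting share $q<1/2$, the risk is at least $n^{-q/(1-q)-o(1)}$.

Our paper is related to work on interference, which is known to preclude consistent estimation when it is unrestricted \citep{basse}. Positive results use many separate groups \citep{hudgens}, a known geometry \citep{leung}, or polynomial outcomes of low degree observed over a rollout \citep{cortez}. We use none of these. The closest setting is the listing-side experiment of \cite{johari}, who study the bias from substitution in a multinomial logit model; see also \cite{joharimurthy}. \cite{johari} allow capacity constraints, which we exclude. Their two-sided design requires that one listing can be treated for some customers and untreated for others, which is impossible for a cluster-level treatment. \cite{li} study selective recruitment from a fixed population attached to each cluster. \cite{aanp} use admission lotteries to estimate the effects of existing schools, whereas our parameter involves choices among options that were never offered.

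The mathematical ideas have a different ancestry. The alternating series is the device of \cite{good} for doubling a sample, and tapering it goes back to \cite{efron} and \cite{orlitsky}. Averaged over assignments, our problem involves the same binomial thinning as lossy population recovery \citep{dvir,moitra}. For that problem, \cite{psw} established the threshold $1/2$ and the exponent $q/(1-q)$; see also \cite{dos}. Laguerre polynomials are used for a related extrapolation by \cite{jana}, and our analysis of menus is in the tradition of \cite{bek}. These results do not imply our main theorem. In population recovery, the unknown sequence is summable, erasures are independent across observations, and the risk at the threshold is of order $1/n$. Here the sequence is only bounded, each unit reveals one of its terms, and all units share a single erasure pattern, the cluster assignment. The main work is to find the exact risk at the threshold and to control the dependence that the shared assignment creates.

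Section \ref{sec:setup} sets out the model, the designs and the parameter. Section \ref{sec:main} states the results. The Appendix contains the proofs.

\section{Setup and Notation}\label{sec:setup}

\subsection{Notation and Sampling Framework}

There are $G$ clusters, which we hold fixed. An \emph{option} is a pair $(g,a)$, where $1\le g\le G$ and $a\in\{0,1\}$ is a treatment status. Unit $i$ has a strict ranking of the $2G$ options and an outcome $Y_{i,g}(a)$ at each. This notation presumes that her ranking and outcomes depend neither on where other units go nor on how she was admitted. Let $Q$ denote the population distribution of the ranking and the outcomes.

Ranks are counted from zero. Let $g_i(k,a)$ be the cluster that has rank $k$ for unit $i$ when all clusters have status $a$, so that $g_i(0,a)$ is her favorite. Define
\[
N_g(k,a):=G\cdot Q\{g_i(k,a)=g\}~.
\]
In particular, $N_g(0,a)$ is the size of cluster $g$, relative to the mean size, when all clusters have status $a$.

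\begin{assumption}\label{ass:Q}
For fixed constants $\kappa\ge1$ and $\gamma\in(0,1]$:
\begin{enumerate}[(a)]
\item $Y_{i,g}(a)\in[0,1]$ for all $g$ and $a$.
\item $\frac1G\sum_{1\le g\le G}N_g(k,a)^2\le\kappa$ for $a\in\{0,1\}$ and $0\le k<G^\gamma$.
\end{enumerate}
\end{assumption}

Let $\mathbf Q_G$ be the set of all $Q$ that satisfy Assumption \ref{ass:Q}. At $k=0$, part (b) is the analog of the condition $E[N_g^2]<\infty$ in \cite{bcst}. At other ranks it prevents, for instance, one cluster from being everybody's second choice. It holds, with any $\gamma<1$ and a suitable $\kappa$, in mixed logit models with bounded systematic utilities. It also holds when clusters form a regular grid on a torus and units with a bounded density rank them by distance. Our main procedure uses neither $\kappa$ nor $\gamma$.

A \emph{design} has two stages. In the first, the assignment $A=(A_1,\dots,A_G)\in\{0,1\}^G$ is drawn from a distribution chosen by the experimenter. This includes stratified randomization on any known cluster characteristics. From then on, only the options $(g,A_g)$ exist. The $G_a$ clusters with $A_g=a$ form \emph{arm} $a$. In the second stage, $n$ units are drawn from $Q$ one at a time, independently of each other and of $A$. Each joins one cluster $g$, and we observe $g$ and $Y_i=Y_{i,g}(A_g)$. We distinguish three forms of admission.
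\begin{enumerate}[(i)]
\item \emph{Open enrollment.} The unit joins her favorite existing option. Her ranking of the existing options may be observed.
\item \emph{Menus.} The experimenter offers a nonempty set of clusters, and the unit joins her favorite among them. Her ranking is not otherwise observed.
\item \emph{Ranked admission.} The experimenter observes the unit's ranking of the $G$ existing options and then places her in a cluster.
\end{enumerate}
Menus and placements may be randomized and may depend on $A$ and on all earlier data. Ranked admission can reproduce the other two forms.

\begin{assumption}\label{ass:n}
As $G\to\infty$, $n=n_G\to\infty$ and $n/G$ is bounded.
\end{assumption}

The average number of sampled units per cluster is therefore bounded, as in \cite{bcst}.

\subsection{Parameter of Interest}

The parameter is the change in the mean outcome when all clusters are treated rather than none, with units choosing freely in both cases:
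\begin{equation}\label{eq:theta}
\theta(Q):=\mu_1-\mu_0~,\qquad \mu_a:=E_Q\big[Y_{i,g_i(0,a)}(a)\big]~.
\end{equation}
If each unit ranks both versions of a home cluster above all other options, then membership is fixed. In that case $\theta$ is the size-weighted average treatment effect of \cite{bcst}, computed for the $G$ clusters at hand. An outside option can be accommodated by letting $Y_{i,g}(a)$ be the outcome of an offer that the unit may decline.

\begin{example}\label{ex:1}
Suppose that exactly half of the clinics are treated and that patients order clinics of equal status uniformly at random. Half of the patients prefer any treated clinic to any control clinic and have outcome one everywhere. The rest have the opposite preference and outcome zero everywhere. Then $\theta=0$, but under open enrollment the difference in means equals one, however clinics are weighted. All clinics have the same size, so the sizes give no warning.

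Now suppose instead that $Y_{i,g}(0)=3/4$ and $Y_{i,g}(1)=I\{g=g_i(0,1)\}$, so that $\theta=1/4$. Send each patient to a random arm and let her choose within it. The arms now have comparable patients, but only half of those in the treated arm find their favorite there. The difference in means converges to $-1/4$.
\end{example}

For each form of admission, we study the minimax risk
\[
R_G:=\inf_{\text{designs}}\ \inf_{\hat\theta}\ \sup_{Q\in\mathbf Q_G}E\big[(\hat\theta-\theta(Q))^2\big]~,
\]
where the expectation covers both stages. We write $R_G^{\rm open}$, $R_G^{\rm menu}$ and $R_G^{\rm rank}$ for the three cases. Logarithms are natural, and $\lambda:=\log n$.

\section{Main Results}\label{sec:main}

\subsection{Open Enrollment and Menus}

We begin with the limits of the first two forms of admission.

\begin{theorem}\label{thm:menu}
Under Assumptions \ref{ass:Q} and \ref{ass:n}, $R_G^{\rm open}\ge1/4$ for every $G$, and
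\[
R_G^{\rm menu}=n^{-\omega+o(1)}~,\qquad\omega:=\frac2\pi\arcsin\frac13~.
\]
\end{theorem}

Menus of different lengths show how outcomes vary with the number of options, and this curve can be extrapolated from $G/2$ options to $G$. The theorem shows that the best extrapolation is consistent but very slow.

\subsection{Ranked Admission}

Let $A_1,\dots,A_G$ be i.i.d.\ Bernoulli$(1/2)$. Fix a unit, and let $y_k$ be her outcome, less $1/2$, at the option $(g_i(k,1),1)$. This option has rank $j$ within the treated arm if its cluster is treated and exactly $j$ of the $k$ better clusters are treated. If we give weight $c_j$ to her centered outcome at within-arm rank $j$, the weighted sum has expectation
\[
\sum_{0\le k<G}y_k\,2^{-k-1}\sum_{0\le j\le k}\binom kjc_j~.
\]
With $c_j=2(-1)^j$ this equals $y_0$, as desired. Because a unit can be placed at only one rank, however, the variance grows with $\sum_j|c_j|$, and the series must be tapered.

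Fix $\eta\in(0,1)$. Let $\psi$ be a smooth even function that equals one on $[0,1]$, is non-increasing on $[0,\infty)$ and vanishes beyond $1+\eta$. Let $L_j(s):=\sum_{l\le j}\binom jl(-s)^l/l!$ be the Laguerre polynomial. For $j\ge0$ and $x_j:=(2j+1)/\lambda$, define weights and probabilities by
\begin{equation}\label{eq:weights}
c_j:=2\int_0^\infty\psi(s/\lambda)e^{-s}L_j(2s)\,ds~,\qquad
\rho_j:=\frac{h(x_j)}{\sum_{l\ge0}h(x_l)}~,\qquad h(x):=\psi(x)+\frac{\eta}{(1+x)^2}~.
\end{equation}
Lemma \ref{lem:fourier} shows that $c_j$ is uniformly close to $2(-1)^j\psi(x_j)$.

The \emph{rank lottery} treats clusters by fair coin flips and, for each sampled unit, draws an arm $D_i\sim\text{Bernoulli}(1/2)$ and a rank $J_i\sim\rho$ independently. The unit is placed in her cluster of rank $J_i$ within arm $D_i$. The estimator is
\begin{equation}\label{eq:est}
\hat\theta_G:=\frac1n\sum_{1\le i\le n}V_i~,\qquad
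V_i:=2(2D_i-1)\,\frac{c_{J_i}}{\rho_{J_i}}\Big(Y_i-\frac12\Big)~.
\end{equation}
If the arm has at most $J_i$ clusters, she is placed in a uniformly random cluster and $V_i:=0$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:Q} and \ref{ass:n}, the rank lottery satisfies
\[
\limsup_{G\to\infty}\ \frac{n}{(\log n)^2}\sup_{Q\in\mathbf Q_G}E\big[(\hat\theta_G-\theta(Q))^2\big]\le(1+2\eta)^2~.
\]
\end{theorem}

The next theorem shows that nothing can improve on the constant obtained as $\eta\downarrow0$.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{ass:Q} and \ref{ass:n},
\[
\lim_{G\to\infty}\frac{n}{(\log n)^2}\,R_G^{\rm rank}=1~.
\]
\end{theorem}

\begin{remark}
All of our lower bounds use a single distribution of rankings. They therefore hold even if the experimenter knows the size of every cluster under every assignment. In particular, neither stratification on size nor adaptive placement improves the worst-case constant.
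\end{remark}

\begin{remark}
The probabilities $\rho_j$ decrease in $j$, and the arm does not depend on the report. The placement that follows a truthful ranking therefore stochastically dominates the placement that follows any other report.
\end{remark}

For inference, let $\hat\sigma_G^2:=\frac1n\sum_i(V_i-\hat\theta_G)^2$. For $v>0$, let $\mathbf Q_G(v)$ be the set of $Q\in\mathbf Q_G$ such that $E_Q[(Y_{i,g_i(k,1)}(1)-\frac12)^2]\ge v$ for all $k<G^\gamma$. Binary outcomes always satisfy this condition with $v=1/4$. Let $\Phi$ be the standard normal c.d.f.

\begin{theorem}\label{thm:ci}
Under Assumptions \ref{ass:Q} and \ref{ass:n}, for any $v\in(0,1/4]$ and $\alpha\in(0,1)$, the rank lottery satisfies
\[
\sup_{Q\in\mathbf Q_G(v)}\left|P\Big\{|\hat\theta_G-\theta(Q)|\le\frac{\hat\sigma_G}{\sqrt n}\,\Phi^{-1}\Big(1-\frac\alpha2\Big)\Big\}-(1-\alpha)\right|\to0~.
\]
\end{theorem}

\begin{remark}
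The standard error is not clustered, although units who rank the same cluster highly are dependent through $A$. The reason is that the alternating sum is close to a combination of parities of $A$ over the sets of a unit's $k$ best clusters. Parities of different sets are uncorrelated, so two units are strongly correlated only when these sets coincide. Lemma \ref{lem:var} uses this to bound the variance due to $A$ by a multiple of $(\log n)^{3/2}/G$. Relative to the sampling variance this is $O((n/G)(\log n)^{-1/2})$. The bound vanishes slowly when $n$ is comparable to $G$, and we make no claim about accuracy in small samples.
\end{remark}

\subsection{Unbalanced Assignment}

With fixed membership, the treated fraction affects only the asymptotic variance. Here it affects the rate.

\begin{theorem}\label{thm:unbal}
Let $p\in(0,1)$, $p\ne1/2$, and $q:=\min\{p,1-p\}$. Under Assumptions \ref{ass:Q} and \ref{ass:n}, the minimax risk over ranked admission designs with i.i.d.\ Bernoulli$(p)$ assignment is $n^{-q/(1-q)+o(1)}$. The lower bound holds for every assignment mechanism such that $G_1/G\to p$ in probability.
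\end{theorem}

For example, treating one third of the clusters gives a risk of $n^{-1/2+o(1)}$.

\begin{remark}
The logarithm arises because both $\mu_1$ and $\mu_0$ must be extrapolated. Under Bernoulli$(p)$ assignment with $p>1/2$, the weights $c_j=p^{-1}(1-1/p)^j$ decay geometrically. By \eqref{eq:mean} and Lemma \ref{lem:crude}, using them with $\rho_j\propto(1+j)^{-2}$ gives an unbiased estimator of $\mu_1-\frac12$ with variance $O(1/n)$. Suppose, beyond our framework, that a baseline roster records $g_i(0,0)$. Placing the units with $D_i=0$ there, and weighting by $(1-p)^{-1}$ those whose cluster is untreated, gives an unbiased estimator of $\mu_0$ with variance $O(1/n+\kappa/G)$. With such a roster, $\theta$ can be estimated with risk $O(1/n)$.
\end{remark}

\appendix
\section{Appendix}

Throughout, $G$ is large, and $C$ and $c$ denote positive constants that may change from line to line. They may depend on fixed quantities such as $\kappa$, $\gamma$, $\psi$, $p$ and $\sup_Gn/G$, but not on $G$ or $Q$.

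\subsection{Auxiliary Results}

We use the following facts \citep[Sections 5.1 and 7.21]{szego}. For $s\ge0$ and $|z|<1$,
\begin{equation}\label{eq:lag}
\sum_{k\ge0}L_k(s)z^k=\frac{e^{-sz/(1-z)}}{1-z}~,\qquad|L_k(s)|\le e^{s/2}~.
\end{equation}
The functions $\ell_k(s):=e^{-s/2}L_k(s)$ are orthonormal on $[0,\infty)$. They satisfy $\mathcal D\ell_k=(k+\frac12)\ell_k$, where $\mathcal Df:=-(sf')'+sf/4$. If $f$ is smooth on $[0,\infty)$ and decays exponentially together with its derivatives, integration by parts gives
\begin{equation}\label{eq:parts}
\langle f,\ell_k\rangle=(k+\tfrac12)^{-r}\langle\mathcal D^rf,\ell_k\rangle~,\qquad r=1,2,\dots
\end{equation}
We also use that, for $S\sim\text{Bin}(m,p)$, $b\ge1$ and fixed $r>0$,
\begin{equation}\label{eq:bin}
E[(1+S/b)^{-2r}]\le C(1+m/b)^{-2r}~,
\end{equation}
which follows from Hoeffding's bound $P\{S<mp/2\}\le e^{-mp^2/2}$.

\begin{lemma}\label{lem:fourier}
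Let $\phi$ be real, even, smooth and compactly supported. There are Schwartz functions $\phi_\lambda$ such that
\[
\int_0^\infty\phi(s/\lambda)e^{-s}L_j(2s)\,ds=(-1)^j\phi_\lambda(x_j)\quad\text{for all }j\ge0~,
\]
and $\sup_x(1+|x|)^r|\phi_\lambda^{(d)}(x)-\phi^{(d)}(x)|\to0$ as $\lambda\to\infty$, for all integers $r,d\ge0$.
\end{lemma}

\begin{proof}
Write $\phi(x)=\int\hat\phi(\xi)e^{\mathrm i\xi x}d\xi$. Integrating term by term gives $\int_0^\infty e^{-us}L_j(s)ds=(u-1)^j/u^{j+1}$ for $\operatorname{Re}u>0$. Hence, for real $t$,
\[
\int_0^\infty e^{\mathrm its}e^{-s}L_j(2s)\,ds
=(-1)^j\frac{(1+\mathrm it)^j}{(1-\mathrm it)^{j+1}}
=(-1)^j\frac{e^{\mathrm i(2j+1)\arctan t}}{\sqrt{1+t^2}}~.
\]
Put $t=\xi/\lambda$, integrate against $\hat\phi$, and substitute $\xi=\lambda\tan(u/\lambda)$. This gives the identity, with
\[
\hat\phi_\lambda(u):=\hat\phi\big(\lambda\tan(u/\lambda)\big)\sec(u/\lambda)\,I\{|u|<\pi\lambda/2\}~.
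\]
Each derivative of $\hat\phi_\lambda$ is a finite sum of derivatives of $\hat\phi$ at $\xi$, multiplied by powers of $\tan(u/\lambda)$, $\sec(u/\lambda)$ and $1/\lambda$. For $\lambda\ge1$ these three factors are at most $1+|\xi|$ in absolute value. So, for every $r$, each derivative is at most $C(1+|\xi|)^{-r}\le C(1+|u|)^{-r}$, and it vanishes at the endpoints. Each derivative also converges to that of $\hat\phi$, uniformly on compact sets. Thus $\hat\phi_\lambda\to\hat\phi$ in the Schwartz space, on which the Fourier transform is continuous.
\end{proof}

The next three lemmas concern one arm $a$, to which clusters belong independently with probability $p$. For a given unit and $0\le k<G$, define
\[
y_k:=Y_{i,g_i(k,a)}(a)-\tfrac12~,\qquad B_k:=I\{A_{g_i(k,a)}=a\}~,
\]
and set $y_G:=0$. For $0\le k\le G$, let $S_k:=\sum_{l<k}B_l$ and $I_k:=\{g_i(l,a):l<k\}$. Given weights $(c_j)$, define
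\[
X_i:=\sum_{0\le k<G}y_kB_kc_{S_k}~,\qquad M_a:=E[X_i\mid A]~.
\]
For the estimator \eqref{eq:est}, $E[V_i\mid A]=M_1-M_0$. Given the unit, $S_k\sim\text{Bin}(k,p)$ is independent of $B_k$, so
\begin{equation}\label{eq:mean}
E[M_a]=\sum_{0\le k<G}E_Q[y_k]\;p\,E[c_{S_k}]~.
\end{equation}
Let $i'$ be a second, independent unit, whose quantities we mark with a prime. Then $\var[M_a]=E[\cov_A(X_i,X_{i'})]$, where $\cov_A$ holds both units fixed. Let $H(K):=\max_{k<\min\{K,G\}}G^{-2}\sum_gN_g(k,a)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:coll}
P\{g_i(k,a)=g_{i'}(l,a)\}\le H(K)\quad\text{for }k,l<\min\{K,G\}~.
\end{equation}
We always have $H(K)\le1$, and $H(K)\le\kappa/G$ when $K\le G^\gamma$. In particular, $H(K)\le\kappa K^{1/\gamma}/G$ for all $K\ge1$.

\begin{lemma}\label{lem:bias}
Let $b\ge1$ and $c_j=p^{-1}\int_0^\infty\psi(s/b)e^{-s}L_j(s/p)\,ds$. Then $|E[M_a]-(\mu_a-\frac12)|\le C\sqrt b\,e^{-b/2}$.
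\end{lemma}

\begin{proof}
Since $E\binom{S_k}{l}=\binom klp^l$, we have $E[L_{S_k}(s/p)]=L_k(s)$. Therefore
\[
pE[c_{S_k}]=\int_0^\infty\psi(s/b)e^{-s}L_k(s)\,ds=I\{k=0\}-\langle f,\ell_k\rangle~,\qquad f(s):=(1-\psi(s/b))e^{-s/2}~.
\]
The function $f$ vanishes on $[0,b]$, so $\|f\|_2\le e^{-b/2}$ and $\|\mathcal Df\|_2\le Cbe^{-b/2}$. Split the sum below at $k=b$, and use \eqref{eq:parts} on the upper part. The Cauchy--Schwarz and Bessel inequalities give
\[
\sum_{k\ge0}|\langle f,\ell_k\rangle|\le C\sqrt b\,\|f\|_2+Cb^{-1/2}\|\mathcal Df\|_2\le C\sqrt b\,e^{-b/2}~.
\]
The claim follows from \eqref{eq:mean}.
\end{proof}

\begin{lemma}\label{lem:crude}
Let $r_0:=3+\lceil1/\gamma\rceil$. If $|c_j|\le\bar c\,(1+j)^{-r_0}$ for all $j$, then $\var[M_a]\le C\bar c^{\,2}/G$.
\end{lemma}

\begin{proof}
The $k$th term of $X_i$ depends only on the assignments in $I_{k+1}$. By \eqref{eq:coll} and \eqref{eq:bin},
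\[
\var\big[E[y_kB_kc_{S_k}\mid A]\big]\le P\{I_{k+1}\cap I'_{k+1}\ne\emptyset\}\,E[c_{S_k}^2]\le C\bar c^{\,2}(k+1)^{2+1/\gamma-2r_0}/G~.
\]
The exponent is at most $-4$, so we may sum the standard deviations over $k$.
\end{proof}

\begin{lemma}\label{lem:var}
For $p=1/2$ and the weights in \eqref{eq:weights}, $\var[M_a]\le C\lambda^{3/2}/G$.
\end{lemma}

\begin{proof}
By symmetry, take $a=1$. Fix an integer $r>4+2/\gamma$ and put $w_k:=(1+k/\lambda)^{-r}$. By Lemma \ref{lem:fourier}, $c_j=2(-1)^jt(j)$ with $t(j):=\psi_\lambda(x_j)$. The forward differences of $t$ satisfy $|\Delta^dt(j)|\le C\lambda^{-d}w_j$ for $0\le d\le3$.

\emph{Step 1: parities.} Let $\chi_I:=\prod_{g\in I}(-1)^{A_g}$. Since $2B_k(-1)^{S_k}=\chi_{I_k}-\chi_{I_{k+1}}$, summation by parts gives
\[
X_i=y_0t(0)+\sum_{1\le k\le G}Z_k~,\qquad Z_k:=\chi_{I_k}\big(y_kt(S_k)-y_{k-1}t(S_{k-1})\big)~.
\]
The first term is free of $A$, and $Z_k$ depends only on the assignments in $I_k$.

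\emph{Step 2: covariances.} Fix the unit and a set $U\subseteq I_k$ with $|U|=d\le3$. Averaging $\chi_{I_k}t(S_k)$ over the assignments in $U$ gives $\pm2^{-d}\Delta^dt(S)$, where $S\sim\text{Bin}(k-d,\frac12)$. Averaging $\chi_{I_k}t(S_{k-1})$ gives zero if $U\not\subseteq I_{k-1}$. Otherwise it gives the same expression with $S\sim\text{Bin}(k-1-d,\frac12)$. By \eqref{eq:bin}, the average of $Z_k$ over $U$ has $L^2$ norm at most $C\lambda^{-d}w_k$. Further averaging cannot increase this norm.

Now fix both units. Given the assignments in $I_k\cap I'_l$, the variables $Z_k$ and $Z'_l$ are independent. Their covariance is therefore that of their conditional expectations. Apply the preceding bound to up to three elements of $I_k\setminus I'_l$, and likewise of $I'_l\setminus I_k$. With $d_{kl}:=|I_k\,\triangle\,I'_l|$, we obtain
\begin{equation}\label{eq:cov}
|\cov_A(Z_k,Z'_l)|\le Cw_kw_l\,\Pi_{kl}~,\qquad\Pi_{kl}:=\lambda^{-\min\{d_{kl},3\}}I\{I_k\cap I'_l\ne\emptyset\}~.
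\end{equation}

\emph{Step 3: counting.} For an integer $K\le G$, we bound $E\sum_{1\le k,l\le K}\Pi_{kl}$ using \eqref{eq:coll}. Write $H=H(K)$.

Since $P\{I_K\cap I'_K\ne\emptyset\}\le K^2H$, the terms with $d_{kl}\ge3$ contribute at most $K^4H/\lambda^3$.

A nonzero term with $d_{kl}\in\{1,2\}$ requires that $|k-l|\le2$ and that one of the three best clusters of unit $i$ lie in $I'_K$. There are at most $5K$ such pairs $(k,l)$, and the event has probability at most $3KH$. These terms contribute at most $15K^2H/\lambda$.

The terms with $d_{kl}=0$ count the indices $1\le k\le K$ for which $I_k=I'_k$. Call them $k_1<k_2<\cdots$, and set $k_0:=0$. The two units have the same set of clusters at the ranks in $[k_{m-1},k_m)$. Hence $g_i(k_{m-1},1)=g_{i'}(l,1)$ for some $l$ in this block. Each block of length at most $\sqrt K$ thus yields its own coincidence between ranks $k$ and $l$ with $0\le l-k<\sqrt K$. The expected number of such blocks is at most $2K^{3/2}H$. There are at most $\sqrt K$ longer blocks, and there are none unless $g_i(0,1)\in I'_K$, an event of probability at most $KH$. Altogether,
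\begin{equation}\label{eq:count}
E\sum_{1\le k,l\le K}\Pi_{kl}\le H(K)\big(3K^{3/2}+15K^2/\lambda+K^4/\lambda^3\big)~.
\end{equation}

\emph{Step 4: summation.} Let $K_m:=\min\{\lceil2^m\lambda\rceil,G\}$ for $m\ge0$. Assumption \ref{ass:n} gives $\lambda\le CG^{\gamma/2}$. So $K_m>G^\gamma$ implies $2^m\ge cG^{\gamma/2}$, and in all cases $H(K_m)\le C2^{2m/\gamma}/G$. At $K=K_m$, the bound \eqref{eq:count} is therefore at most $C2^{(4+2/\gamma)m}\lambda^{3/2}/G$. If $m\ge1$ and $K_{m-1}<\max\{k,l\}\le K_m$, then $w_kw_l\le2^{-r(m-1)}$. Summing \eqref{eq:cov} gives
\[
\var[M_1]\le\frac{C\lambda^{3/2}}G\sum_{m\ge0}2^{(4+2/\gamma-r)m}\le\frac{C\lambda^{3/2}}G~.\qedhere
\]
\end{proof}

We now prepare the lower bounds. For a bounded sequence $y=(y_k)_{k\ge0}$ and $p\in(0,1]$, define
\[
(T_py)_j:=\sum_{k\ge j}\binom kjp^{j+1}(1-p)^{k-j}y_k~.
\]
This is the mean of $y$ at the position, counted from zero, of the $(j+1)$th success in Bernoulli$(p)$ trials. If $F(z)=\sum_ky_kz^k$, then $T_py$ has generating function $pF(1-p+pz)$. It follows that $T_pT_{p'}=T_{pp'}$. Together with \eqref{eq:lag}, this gives
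\begin{equation}\label{eq:T}
\|T_py\|_\infty\le\|T_{p'}y\|_\infty\ \text{ for }p\le p'~,\qquad
\big(T_p(L_k(s))_{k\ge0}\big)_j=e^{-s(1/p-1)}L_j(s/p)~.
\end{equation}

Let $(y^x:x\in\mathcal X)$ be a finite family of real sequences, and put $\bar y:=\sum_x\|y^x\|_\infty$. Let $b>0$ satisfy $b\bar y\le1/4$, and let $\zeta:=1-\lambda^{-2}$. For $t\in[-b,b]^{\{0,1\}\times\mathcal X}$, define $Q_t$ as follows. Every unit ranks all treated options above all control options. Her orders within the two statuses are independent and uniform. Given her ranking, her outcomes are independent Bernoulli variables, and $Y_{i,g_i(k,a)}(a)$ has mean
\[
\frac12+(2a-1)\,\zeta^k\sum_{x\in\mathcal X}t_{a,x}\,y^x_k~.
\]
Then $N_g(k,a)=1$, so $Q_t\in\mathbf Q_G$, and $\theta(Q_t)=\sum_{a,x}t_{a,x}y_0^x$. We give the coordinates of $t$ independent priors with density $b^{-1}\cos^2(\pi t/2b)$, whose Fisher information is $\pi^2/b^2$.

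\begin{lemma}\label{lem:lower}
Fix a ranked admission design and a realization of $A$. Choose a nonempty $\mathcal A\subseteq\{0,1\}$ and an index $x(a)$ for each $a\in\mathcal A$. Suppose that $|(T_py^{x(a)})_j|\le\tau$ for all $a\in\mathcal A$, all $j$, and all $p\in(0,1]$ with $p\le G_a/G+\lambda^{-2}$. Then, under the prior, every estimator satisfies
\[
E\big[(\hat\theta-\theta)^2\mid A\big]\ge
\frac{\big(\sum_{a\in\mathcal A}y_0^{x(a)}\big)^2}
{n\,(\tau+2\lambda^6\bar y/G)^2\big/(\frac14-b^2\bar y^2)+2\pi^2/b^2}~.
\]
For a menu design, the hypothesis is needed only for $j=0$.
\end{lemma}

\begin{proof}
Consider a fixed set of $m$ clusters in arm $a$. Their ranks in a unit's status-$a$ order form a uniform $m$-subset of $\{0,\dots,G-1\}$. This subset is independent of their relative order and of her order for the other status. Let $K_j$ be its $(j+1)$th smallest element.

Under ranked admission, take the set to be the whole arm. The observed ranking has a law free of $t$. Given that ranking and the past, a unit placed at rank $j$ of arm $a$ has a Bernoulli outcome with mean
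\begin{equation}\label{eq:bern}
\frac12+(2a-1)\sum_xt_{a,x}E[\zeta^{K_j}y^x_{K_j}]~.
\end{equation}
Under a menu, take the set to be the treated clusters on the menu, or the whole menu if there are none. The chosen cluster is uniform on this set, and \eqref{eq:bern} holds with $j=0$ and $m\le G_a$.

The event $\{K_j=k\}$ is determined by the first $k+1$ membership indicators of the subset. Sampling these with and without replacement differ in total variation by at most $(k+1)^2/G$. With $p=m/G$, the expectation in \eqref{eq:bern} therefore differs from $(T_p(\zeta^ky^x_k)_k)_j$ by at most $\bar y\sum_k(k+1)^2\zeta^k/G\le2\lambda^6\bar y/G$. The terms with $k\ge G$ are covered because then $(k+1)^2/G\ge1$. Next, put $p':=1-\zeta(1-p)\in[p,p+\lambda^{-2}]$. The definition of $T_p$ gives
\[
(T_p(\zeta^ky^x_k)_k)_j=\frac p{p'}\Big(\frac{\zeta p}{p'}\Big)^j(T_{p'}y^x)_j~.
\]
Let $\partial:=\sum_{a\in\mathcal A}\partial/\partial t_{a,x(a)}$. We have shown that applying $\partial$ to \eqref{eq:bern} gives at most $\tau+2\lambda^6\bar y/G$ in absolute value.

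Condition on $A$ and on the experimenter's randomization, which are independent of $t$. The data then take finitely many values. Their score in the direction $\partial$ is a sum of $n$ martingale differences, and each outcome has conditional variance at least $\frac14-b^2\bar y^2$. So the second moment of this score is at most the first term of the denominator. The score of the prior is uncorrelated with it and has second moment at most $2\pi^2/b^2$. If $f$ is the joint density of $t$ and the data, integration by parts gives $E[(\hat\theta-\theta)\,\partial\log f]=\partial\theta=\sum_{a\in\mathcal A}y_0^{x(a)}$. The Cauchy--Schwarz inequality completes the proof. This last step is the van Trees argument \citep{gill}.
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:menu}]
\emph{Open enrollment.} Use the rankings of $Q_t$, and let $Y_{i,g}(a)=u_a$ for all $i$ and $g$. Under the prior, let $u_0$ and $u_1$ be independent fair coins. If some cluster is treated, the data do not depend on $u_0$. Otherwise they do not depend on $u_1$. In both cases the posterior variance of $\theta=u_1-u_0$ is $1/4$.

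\emph{Menus, lower bound.} Fix $\bar p\in(\frac12,1)$ and put $\xi_0:=\bar p/(2-\bar p)$. The map $\xi(z):=\xi_0(1+z)/(1-z)$ sends the unit disk to the right half-plane, and it sends $[1-\bar p,1)$ to $[1,\infty)$. Define
\[
F(z):=\frac{\cosh\big(\frac\lambda\pi\arccos\xi(z)\big)}{4\cosh(\lambda/2)}=\sum_{k\ge0}y_kz^k~.
\]
On the cut $[1,\infty)$, the two boundary values of $\arccos$ are imaginary and opposite. Since $\cosh$ is even, $F$ is analytic on the disk, and $|F|\le n^{-1/2}$ on $[1-\bar p,1)$. Hence $|(T_py)_0|=|pF(1-p)|\le n^{-1/2}$ for $p\le\bar p$. In the right half-plane $|\operatorname{Re}\arccos\xi|\le\pi/2$, so $|F|\le1/4$ on the disk. Thus the coefficients $y_k$, which are real, satisfy $|y_k|\le1/4$. Finally, $y_0\ge\frac18n^{-(\arcsin\xi_0)/\pi}$.

Apply Lemma \ref{lem:lower} with this one sequence, with $b=1$, and with $\mathcal A$ consisting of an arm for which $G_a\le G/2$. By Assumption \ref{ass:n} the denominator is bounded, so $R^{\rm menu}_G\ge cn^{-(2/\pi)\arcsin\xi_0}$. As $\bar p\downarrow\frac12$, we have $\xi_0\to\frac13$.

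\emph{Menus, upper bound.} Fix $r\in(\frac12,1)$, and put $\xi_r:=(2r-1)/(2r+1)$ and $\omega_r:=\frac2\pi\arcsin\xi_r$. Consider the disk $|z|<r$ with the slit $[\frac12,r]$ removed. On this domain, $\frac2\pi\operatorname{Re}\arcsin(\xi_r\frac{r+z}{r-z})$ is bounded and harmonic. Apart from the point $r$, it equals one on the slit and zero on the circle. The harmonic measure of the slit at the origin is therefore $\omega_r$.

For a real polynomial $F$, let $m(F)$ and $m^*(F)$ be the maxima of $|F|$ on the slit and on the closed disk. The two-constants theorem \citep[Section 4.3]{ransford} gives the first inequality below, and the weighted inequality of arithmetic and geometric means gives the second:
\[
|F(0)|\le m(F)^{\omega_r}m^*(F)^{1-\omega_r}\le n^{(1-\omega_r)/2}m(F)+n^{-\omega_r/2}m^*(F)~.
\]
By the Hahn--Banach theorem, a linear functional dominated by a sum of two seminorms is the sum of two functionals, one dominated by each. By the Riesz representation theorem, there is thus a signed measure $\nu$ on the slit, with total variation $\|\nu\|\le n^{(1-\omega_r)/2}$, such that
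\[
\Big|F(0)-\int F\,d\nu\Big|\le n^{-\omega_r/2}m^*(F)\quad\text{for every real polynomial }F~.
\]

Treat clusters by fair coins. For each unit, draw an arm $D_i$ by a fair coin and draw $z_i\sim|\nu|/\|\nu\|$. Put each cluster of that arm on her menu independently with probability $2(1-z_i)$. Average the scores
\[
2(2D_i-1)\,\|\nu\|\,\frac{d\nu}{d|\nu|}(z_i)\,\frac{Y_i-\frac12}{1-z_i}~.
\]
If the menu is empty, offer all clusters and use the score zero. Given $A$, the scores are i.i.d.\ and bounded by $C\|\nu\|$. Their conditional mean is $M_1-M_0$ for the weights $c_j=2\int(2z-1)^j\nu(dz)$. Since $|c_j|\le2\|\nu\|(2r-1)^j$, Lemma \ref{lem:crude} gives $\var[M_a]\le C\|\nu\|^2/G$. By \eqref{eq:mean}, $E[M_a]=\int F\,d\nu$ for $F(z)=\sum_{k<G}E_Q[y_k]z^k$. This polynomial has $F(0)=\mu_a-\frac12$ and $m^*(F)\le1/(1-r)$. The risk is therefore at most $Cn^{-\omega_r}$. Let $r\uparrow1$.
\end{proof}

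\begin{proof}[Proof of Theorem \ref{thm:upper}]
Given $A$, the $V_i$ are i.i.d.\ with mean $M_1-M_0$. Lemma \ref{lem:bias} with $b=\lambda$, Lemma \ref{lem:var} and Assumption \ref{ass:n} give
\begin{equation}\label{eq:center}
E[(M_1-M_0-\theta)^2]\le C\lambda/n+C\lambda^{3/2}/G\le C\lambda^{3/2}/n~.
\end{equation}
Since $|Y_i-\frac12|\le\frac12$,
\[
E[V_i^2\mid A]\le\sum_j\frac{c_j^2}{\rho_j}=4\Big(\sum_jh(x_j)\Big)\Big(\sum_j\frac{\psi_\lambda(x_j)^2}{h(x_j)}\Big)~.
\]
The points $x_j$ have spacing $2/\lambda$, so the first sum on the right is at most $\frac\lambda2(1+2\eta+o(1))$. For the second, Lemma \ref{lem:fourier} gives $|\psi_\lambda^2-\psi^2|\le o(1)(1+x)^{-4}$ uniformly in $x\ge0$. Also, $h\ge\eta(1+x)^{-2}$ and $\psi^2/h\le\psi$. The second sum is thus at most $\frac\lambda2(1+\eta+o(1))$. Hence $E[\var[\hat\theta_G\mid A]]\le((1+2\eta)^2+o(1))\lambda^2/n$. Adding \eqref{eq:center} proves the claim.
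\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Theorem \ref{thm:upper} with $\eta\downarrow0$ gives the upper bound. For the lower bound, the prior must be difficult for every treated fraction at once, because a design may choose that fraction at random.

Fix $\epsilon\in(0,\frac14)$. Let $\phi$ be smooth and even, with $0\le\phi\le1$, support in $[-1+\epsilon,1-\epsilon]$, and $\int_0^\infty\phi\ge1-2\epsilon$. Put $\Lambda(x):=\int_0^\infty\phi(u)e^{-xu}du$. Choose a positive multiple $R$ of $\epsilon$ with $\Lambda(-R)\ge2$, and let $\mathcal X:=\epsilon\mathbb Z\cap[-R-2,R+2]$. For $x\in\mathcal X$, define
\[
p_x:=\frac12+\frac{x}{2\lambda}~,\qquad
y^x_k:=\int_0^\infty\phi(s/\lambda)\,e^{(1-2p_x)s}L_k(2p_xs)\,ds~.
\]
Then $y_0^x=\lambda\Lambda(x)$. By \eqref{eq:lag}, $\|y^x\|_\infty\le\lambda e^{(1-p_x)(1-\epsilon)\lambda}$, so $\bar y\le C\lambda n^{(1-\epsilon)/2}$. By \eqref{eq:T} and Lemma \ref{lem:fourier},
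\[
(T_{p_x}y^x)_j=\int_0^\infty\phi(s/\lambda)e^{-s}L_j(2s)\,ds=(-1)^j\phi_\lambda(x_j)~.
\]
Consequently, $\|T_py^x\|_\infty\le\tau:=\|\phi_\lambda\|_\infty\le1+o(1)$ for all $p\le p_x$.

Take $b:=n^{-1/2+\epsilon/4}$. Then $b\bar y\to0$, $\lambda^6\bar y/G\to0$ and $b^{-2}=o(n)$. The denominator in Lemma \ref{lem:lower} is thus at most $(4+o(1))n$, uniformly in $A$.

It remains to choose the direction. Given $A$, put $u_a:=\lambda(2G_a/G-1)$, so that $u_0=-u_1$. For large $n$, any $x\in\mathcal X$ with $x\ge u_a+\epsilon$ satisfies $p_x\ge G_a/G+\lambda^{-2}$ and may serve as $x(a)$. If $u_a<-R-1$ for some $a$, take $\mathcal A=\{a\}$ and $x(a)=-R$. This gives $y_0^{x(a)}\ge2\lambda$. Otherwise $|u_1|\le R+1$, and we take $\mathcal A=\{0,1\}$ with $x(a)\in\mathcal X\cap[u_a+\epsilon,u_a+2\epsilon]$. This gives
\[
y_0^{x(0)}+y_0^{x(1)}\ge2\lambda e^{-2\epsilon}\int_0^\infty\phi(u)\cosh(u_1u)\,du\ge2\lambda e^{-2\epsilon}(1-2\epsilon)~.
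\]
In both cases the conditional Bayes risk is at least $(e^{-4\epsilon}(1-2\epsilon)^2-o(1))\lambda^2/n$. Average over $A$, and let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
It suffices to consider an arbitrary sequence $Q_G\in\mathbf Q_G(v)$. Put $\sigma^2(A):=\var[V_i\mid A]$. By Lemma \ref{lem:fourier}, $|\psi_\lambda|\le Ch$ on $[0,\infty)$, so $|V_i|\le C\lambda$.

We first bound $\sigma(A)$ from below. Let $K:=\lfloor\lambda/4\rfloor$, which is less than $G^\gamma$ for large $G$. For $j<K$ we have $x_j\le1$, and so $c_j^2/\rho_j\ge c\lambda$. In the notation for arm $1$, and since $S_k\le k$,
\[
E[V_i^2\mid A]\ge c\lambda W~,\qquad W:=E\Big[\sum_{k<K}B_ky_k^2\ \Big|\ A\Big]~.
\]
We can write $W=\sum_gA_gm_g$ with constants $0\le m_g\le G^{-1}\sum_{k<K}N_g(k,1)$. Hence $E[W]\ge Kv/2$ and $\var[W]\le\kappa K^2/G$. By Chebyshev's inequality, $W\ge Kv/4$ with probability tending to one. By \eqref{eq:center}, $E[V_i\mid A]=O_P(1)$. So $\sigma(A)\ge c\lambda$ with probability tending to one.

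On this event, the variables $V_i/\sigma(A)$ are conditionally i.i.d.\ and uniformly bounded. The Berry--Esseen theorem gives $\sqrt n(\hat\theta_G-M_1+M_0)/\sigma(A)\stackrel d\to N(0,1)$, and Chebyshev's inequality gives $\hat\sigma_G/\sigma(A)\stackrel P\to1$. Finally, \eqref{eq:center} shows that $\sqrt n(M_1-M_0-\theta)/\sigma(A)=O_P(\lambda^{-1/4})$. The claim follows from Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbal}]
\emph{Lower bound.} Fix $\bar q\in(q,\frac12)$, and put $s:=\lambda\bar q/(1-\bar q)$ and $y_k:=\frac14e^{-s/2}L_k(s)$. By \eqref{eq:lag} and \eqref{eq:T}, $\|y\|_\infty\le\frac14$ and
\[
\|T_{p'}y\|_\infty\le\tfrac14e^{-s(1-\bar q)/(2\bar q)}=\tfrac14n^{-1/2}\quad\text{for all }p'\le\bar q~.
\]
With probability tending to one, some arm has $G_a/G+\lambda^{-2}\le\bar q$. Apply Lemma \ref{lem:lower} to that arm with $b=1$. The risk is at least $cy_0^2=\frac c{16}n^{-\bar q/(1-\bar q)}$. Let $\bar q\downarrow q$.

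\emph{Upper bound.} Let $p_1:=p$, $p_0:=1-p$ and $b:=\lambda q/(1-q)$. Use the estimator \eqref{eq:est} with $\rho_j\propto(1+j)^{-2}$. In arm $a$, use the weights of Lemma \ref{lem:bias} with $p_a$ in place of $p$. These are
\[
c_j=\langle f_a,\ell_j\rangle~,\qquad f_a(u):=\psi(p_au/b)\,e^{(1/2-p_a)u}~.
\]
On $[0,\infty)$, the function $f_a$ is supported in $[0,(1+\eta)b/p_a]$. It and each of its derivatives are bounded by $C\Gamma$, where
\[
\Gamma:=e^{(1+\eta)b(1-2q)/(2q)}=n^{(1+\eta)(1-2q)/(2(1-q))}~.
\]
The operator $\mathcal D^{r_0}$ has polynomial coefficients of degree at most $r_0$. So \eqref{eq:parts} gives $|c_j|\le\bar c\,(1+j)^{-r_0}$ with $\bar c=C\lambda^{r_0+1}\Gamma$. The variance given $A$ is then at most $C\bar c^{\,2}/n$. The variance due to $A$ is at most $C\bar c^{\,2}/G$ by Lemma \ref{lem:crude}, and the squared bias is at most $C\lambda n^{-q/(1-q)}$ by Lemma \ref{lem:bias}. Since $\Gamma^2/n\le n^{-q/(1-q)+\eta}$ and $\eta$ is arbitrary, the claim follows.
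\end{proof}

\end{document}
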